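\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Om}{\Omega}
\newcommand{\Gra}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\ts}{\theta_{\mathrm{sym}}}

\title{\bf Accelerating Distributed Nash Equilibrium Seeking\\ to the Limit Set by Coupling and Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast players on a communication graph can reach the Nash equilibrium of a convex game with a restricted strongly monotone pseudo-gradient. We propose an operator extrapolation method with several lags, in which each interaction between players is charged only for its own strength and the distance it spans. For every strongly connected graph and every matrix of pairwise coupling constants, its proximal version attains the best geometric rate of any span method, up to a factor of four in the exponent. If the couplings decay fast enough with distance, its explicit version has the order of the full-information rate, whatever the size of the network. Under the assumptions of Tatarenko and Nedi\'c alone, the method improves their rate $O(\exp\{-k/(n^2\gamma^2)\})$ to $O(\exp\{-2k/(5R\gamma)\})$, with one gradient and one projection per round. Here $\gamma$ is the condition number and $R$ is of the order of $\sqrt n$ times the root mean square distance between the $n$ players. This order is optimal among span methods on every undirected graph.
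\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

In a non-cooperative game, each of $n$ players minimizes a cost that also depends on the decisions of the others. Such models describe power control, charging of electric vehicles and competition in networked markets, where nearby players often interact strongly and remote ones weakly. The Nash equilibria of a convex game are the solutions of a variational inequality for its pseudo-gradient~\cite{FP}. We say that a method has the \emph{time constant} $T$, or the \emph{exponent} $\theta=1/(2T)$, if its squared distance to the equilibrium after $k$ rounds is $O(\exp\{-k/T\})$. When all actions are observed and the pseudo-gradient is $\mu$-strongly monotone and $L_F$-Lipschitz, the time constant $O(L_F/\mu)$ is attainable~\cite{NS}. Operator extrapolation~\cite{KLL} attains it with one projection per step, and needs only restricted strong monotonicity.

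The problem is harder when players can talk only to their neighbors in a graph. Geometric rates in this setting are known for gradient play~\cite{TSN,BG} and for proximal-point iterations~\cite{BBG}. The closest work to ours is that of Tatarenko and Nedi\'c~\cite{TN}, who combine operator extrapolation with averaging by a mixing matrix. Their main theorem gives a time constant of order $n^2\gamma^2$ for a fixed spectral gap, where $\gamma=L/\mu$ and $L$ bounds the Lipschitz constant of each player's gradient. The extended version~\cite{TN2} reports this as the best known rate in the setting. A second benchmark follows directly from~\cite{KLL}. On a graph of diameter $D$, the players can relay their actions and make one centralized step every $D$ rounds. This \emph{waiting scheme} has the time constant $O(DL_F/\mu)$, where $L_F\le\sqrt nL$. Related work treats delayed feedback~\cite{AMH,FAA}, and for monotone problems a loss proportional to a common delay is unavoidable~\cite{Delay}. Exact sparsity of the interactions is used in~\cite{SP} to reduce the number of local estimates, and the communication cost of distributed saddle problems is studied in~\cite{LRS}. Both benchmarks multiply a condition number by a global graph parameter, as if every interaction had to cross the whole network.

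This paper replaces that product by a quantity that weighs each coupling by the distance it spans. Let $L_{ij}$ be the Lipschitz constant of the gradient of player $i$ in the action of player $j$, and let $d_{ij}$ be the graph distance from $j$ to $i$. Our convergence result, Theorem~\ref{th:main}, and the accompanying lower bounds give the following.
\begin{itemize}
\item On every strongly connected graph and for all $(L_{ij})_{i\ne j}$, the optimal exponent per communication round lies in $[\theta^*/4,\theta^*]$ (Theorems~\ref{th:opt} and~\ref{th:lower}). Here $\theta^*$ is the supremum of those $\theta$ for which, for some $\psi\in\R^n$, all eigenvalues of the symmetric part of
\[
\Big[L_{ij}\big(e^{\theta(d_{ij}+\psi_j-\psi_i)}-1\big)_+\Big]_{i,j}
\]
are below $\mu$. No symmetry, sparsity, separability or diagonal dominance is assumed.
\item For decaying couplings, the diameter enters the time constant additively or not at all (Corollary~\ref{cor:local} and Section~\ref{sec:ex}).
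\item With no information beyond the assumptions of~\cite{TN}, the time constant is $\frac52R\gamma$, where $\sqrt n\le R\le2D\sqrt n$. This order is optimal on every undirected graph (Corollaries~\ref{cor:TN} and~\ref{cor:lower}).
\end{itemize}
Optimality refers to span methods (Definition~\ref{def:span}) and to bounds that hold for all dimensions of the action sets.

Several ingredients are borrowed. With a single lag equal to one, our update is operator extrapolation~\cite{KLL}, which is closely related to the forward-reflected-backward method~\cite{MT}. With a single lag $h$, it runs $h$ interleaved copies of that method, a device from delayed prediction~\cite{WO}. Compensating delays by optimistic steps is studied in~\cite{HIMM}. Shifting the players' clocks is the retiming idea from circuit design~\cite{LS}. The lower bounds follow the chain technique of~\cite{Scaman,ZHZ}. To our knowledge, the combination of many lags in one projection and the characterization of the optimal rate by $\theta^*$ are new.

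\textbf{Notations.}
We write $[n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$. Vector norms are Euclidean, $\one$ is the all-ones vector, and $\mathcal P_Y$ is the projection on $Y$. For $x=(x_1,\dots,x_n)$ and $S\subseteq[n]$, we put $x_S=(x_j)_{j\in S}$ and $x_{-i}=x_{[n]\setminus\{i\}}$. The spectral radius of a matrix $A$ is $\rho(A)$. We use the convention $0/0=0$ and the bound $\sinh u\le1.2u$ for $u\in[0,1]$. Two classical results are needed. By the Perron--Frobenius theorem, a nonnegative square matrix $A$ has a nonnegative eigenvector for the eigenvalue $\rho(A)$. By the minimax theorem~\cite{Sion}, $\inf_Y\max_Xf=\max_X\inf_Yf$ if $X$ is compact and convex, $Y$ is convex, and $f$ is continuous, concave on $X$ and convex on $Y$.

\section{Distributed Learning in Games with Nonuniform Coupling}

There are $n\ge2$ players. Player $i$ has an action set $\Om_i\subseteq\R^{n_i}$ and a cost $J_i(x_i,x_{-i})$. The joint action set is $\Om=\Om_1\times\dots\times\Om_n$.

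\begin{assumption}\label{as:convex}
Each $\Om_i$ is nonempty, closed and convex. Each $J_i$ is convex and continuously differentiable in $x_i$.
\end{assumption}

\begin{definition}
The \emph{pseudo-gradient} is $F=(F_1,\dots,F_n)$ with $F_i=\nabla_{x_i}J_i$. A point $x^*\in\Om$ is a \emph{Nash equilibrium} if $x_i^*$ minimizes $J_i(\cdot,x^*_{-i})$ over $\Om_i$ for each $i$.
\end{definition}

\begin{assumption}\label{as:mon}
There are a Nash equilibrium $x^*$ and $\mu>0$ such that $\langle F(x)-F(x^*),x-x^*\rangle\ge\mu\|x-x^*\|^2$ for all $x\in\Om$.
\end{assumption}

The players' optimality conditions give $\langle F(x^*),x-x^*\rangle\ge0$ on $\Om$. Hence
\begin{equation}\label{eq:rsm}
\langle F(x),x-x^*\rangle\ge\mu\|x-x^*\|^2\qquad\text{for all }x\in\Om.
\end{equation}

\begin{assumption}\label{as:lip}
For each $i$ there are a partition $\cS_i$ of $[n]$ into \emph{groups} and constants $L_{iS}\ge0$, $S\in\cS_i$, such that
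\[
\|F_i(x)-F_i(y)\|\le L_{iS}\|x_S-y_S\|
\]
whenever $x,y\in\Om$ agree outside $S$. For a singleton group $S=\{j\}$ we write $L_{ij}$.
\end{assumption}

If a group is split, the assumption still holds with each piece inheriting the constant of the group.

\begin{assumption}\label{as:graph}
The players communicate over a strongly connected directed graph $\Gra$ on $[n]$. In each round, one message is sent along each arc.
\end{assumption}

We let $d_{ij}$ be the length of a shortest path \emph{from $j$ to $i$}, so that $d_{ii}=0$, and we put $D=\max_{i,j}d_{ij}$.

\begin{remark}\label{rem:TN}
The assumptions of~\cite{TN} imply Assumptions~\ref{as:convex}--\ref{as:graph}. There the graph is undirected, the monotonicity and Lipschitz conditions are also imposed outside $\Om$, and $\cS_i=\{\{i\},[n]\setminus\{i\}\}$ with constants $L_i$ and $L_{-i}$. By the Cauchy--Schwarz inequality, one may then also take the single group $[n]$ with the constant $L=\max_i(L_i^2+L_{-i}^2)^{1/2}$. We write $\gamma=L/\mu$ and, as in~\cite{TN}, take $\gamma\ge1$.
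\end{remark}

\section{Algorithm Development}

\subsection{Extrapolation with Several Lags}

The players build one sequence of joint actions $x^1,x^2,\ldots$ in $\Om$. They start from any $x^0\in\Om$, and we set $x^t=x^0$ for $t\le0$. Each action of player $j$ is relayed along a fixed shortest-path tree rooted at $j$. Thus a message contains at most one block per player, as in~\cite{TN}.

A \emph{schedule} consists of integer \emph{offsets} $\phi_i$ and integer \emph{lags} $\tau_{iS}\ge0$, $S\in\cS_i$. Writing $\tau_{ij}=\tau_{iS}$ for $j\in S$, we require
\begin{equation}\label{eq:sched}
\tau_{ij}\ge d_{ij}+\phi_j-\phi_i\qquad\text{for all }i,j.
\end{equation}
Only differences of offsets matter, so we shift them to have $\min_i\phi_i=0$. The first $D$ rounds distribute $x^0$. Player $i$ computes $x_i^t$ after round $D+\phi_i+t$. For $j\ne i$ and $s\ge1$, the block $x_j^s$ reaches player $i$ in round $D+\phi_j+s+d_{ij}$. By~\eqref{eq:sched}, player $i$ therefore knows $x_j^s$ for all $s\le t-\tau_{ij}$ when it computes $x_i^t$. All blocks of $x^t$ have been computed after $k_0+t$ rounds, where $k_0=D+\max_i\phi_i$.

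For $h\ge0$, define the local estimate $x_{(i)}^{t,h}\in\Om$ of $x^t$ by
\[
\big(x_{(i)}^{t,h}\big)_j=
\begin{cases}
x_j^t&\text{if }\tau_{ij}\le h,\\
x_j^{t-\tau_{ij}}&\text{if }\tau_{ij}>h.
\end{cases}
\]
Player $i$ first uses $x_{(i)}^{t,0}$ and then revises it as the true blocks arrive. The revisions change its gradient by
\[
\delta_{ih}^t=F_i\big(x_{(i)}^{t,h}\big)-F_i\big(x_{(i)}^{t,h-1}\big),\qquad h\ge1.
\]
The vector $\delta_{ih}^t$ is known to player $i$ at its step $t+h$. It vanishes if $t\le0$ or if $h$ is not a lag of player $i$. Moreover,
\begin{equation}\label{eq:tele}
F_i(x^t)=F_i\big(x_{(i)}^{t,0}\big)+\sum_{h}\delta_{ih}^t .
\end{equation}
All sums over $h$ run over $h\ge1$ and have finitely many nonzero terms.

\begin{center}
\begin{minipage}{0.92\textwidth}
\centerline{\textbf{Algorithm 1: Multi-Lag Extrapolation}}
\smallskip\hrule\smallskip
Fix a schedule, $q\in(0,1)$, and weights $a_{ih}\ge0$ with $a_i=\sum_ha_{ih}>0$.\\
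For $t=1,2,\dots$, player $i$ computes, after round $D+\phi_i+t$,
\begin{equation}\label{eq:alg}
x_i^t=\mathcal P_{\Om_i}\Big\{\frac1{a_i}\Big(\sum_ha_{ih}x_i^{t-h}-F_i\big(x_{(i)}^{t,0}\big)-\sum_hq^h\delta_{ih}^{t-h}\Big)\Big\}
\end{equation}
and sends $x_i^t$ along its tree.
\smallskip\hrule
\end{minipage}
\end{center}

If $\tau_{ii}\ge1$, then~\eqref{eq:alg} is one projection, and we call the method \emph{explicit}. If $\tau_{ii}=0$, then $x_i^t$ also appears in $x_{(i)}^{t,0}$, and we call the method \emph{proximal}. In that case~\eqref{eq:alg} says that $x_i^t$ is the unique minimizer over $\Om_i$ of
\[
w\mapsto J_i\big(w,(x_{(i)}^{t,0})_{-i}\big)+\frac{a_i}2\Big\|w-\frac1{a_i}\sum_h\big(a_{ih}x_i^{t-h}-q^h\delta_{ih}^{t-h}\big)\Big\|^2 .
\]

\begin{remark}
A correction that arrives $h$ steps late is paired in~\eqref{eq:alg} with a pull towards the action taken $h$ steps ago. This pairing makes the cost of a lag proportional to $h$ when $\theta h$ is small. A player with $r$ distinct positive lags evaluates its gradient at most $r+1$ times per round, apart from the proximal step. Unlike the method of~\cite{TN}, Algorithm~1 uses the distances $d_{ij}$ and stores a history whose length is proportional to the largest lag.
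\end{remark}

\subsection{Analysis}

Fix $\theta>0$ and numbers $\beta_{iS}>0$. Let $q=e^{-2\theta}$ and, for $h\ge1$,
\begin{equation}\label{eq:bc}
b_{ih}=e^{-\theta h}\sum_{S\in\cS_i:\ \tau_{iS}=h}\beta_{iS}L_{iS},
\qquad
c_{jh}=e^{-\theta h}\sum_{(i,S):\ j\in S\in\cS_i,\ \tau_{iS}=h}\frac{L_{iS}}{\beta_{iS}} .
\end{equation}

\begin{lemma}\label{lem:lip}
Let Assumption~\ref{as:lip} hold. Then $\delta_{ih}^t=0$ whenever $b_{ih}=0$, and for all $t$ and $h\ge1$,
\begin{equation}\label{eq:lip}
\sum_i\frac{q^h}{b_{ih}}\|\delta_{ih}^t\|^2\le\sum_jc_{jh}\|x_j^t-x_j^{t-h}\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
We pass from $x_{(i)}^{t,h-1}$ to $x_{(i)}^{t,h}$ by changing the groups of lag $h$ one at a time. The intermediate points lie in the product set $\Om$. Hence $\|\delta_{ih}^t\|\le\sum_{S:\tau_{iS}=h}L_{iS}\|x_S^t-x_S^{t-h}\|$, and the Cauchy--Schwarz inequality gives
\[
\|\delta_{ih}^t\|^2\le e^{\theta h}b_{ih}\sum_{S:\ \tau_{iS}=h}\frac{L_{iS}}{\beta_{iS}}\|x_S^t-x_S^{t-h}\|^2 .
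\]
The first claim follows. For the second, multiply by $q^h/b_{ih}$ when $b_{ih}>0$ and sum over $i$.
\end{proof}

Let $y^t=x^t-x^*$. We define the \emph{load} $m_i$ of player $i$ and one Lyapunov term for each of its lags:
\[
m_i=\frac12\sum_ha_{ih}(q^{-h}-1),\qquad
V_{ih}^t=\frac{a_{ih}}2\|y_i^t\|^2-q^h\langle\delta_{ih}^t,y_i^t\rangle+\frac{q^{2h}}{2b_{ih}}\|\delta_{ih}^t\|^2 .
\]

\begin{proposition}\label{prop:step}
Let Assumptions~\ref{as:convex}--\ref{as:graph} hold, and let $a_{ih}\ge b_{ih}+c_{ih}$ for all $i,h$. Then $V_{ih}^t\ge0$, and for all $t\ge1$,
\begin{equation}\label{eq:step}
\sum_i(\mu-m_i)\|y_i^t\|^2+\sum_{i,h}\big(q^{-h}V_{ih}^t-V_{ih}^{t-h}\big)\le0 .
\end{equation}
\end{proposition}
\begin{proof}
If $b_{ih}>0$, then $V_{ih}^t\ge\|b_{ih}y_i^t-q^h\delta_{ih}^t\|^2/(2b_{ih})\ge0$. If $b_{ih}=0$, all terms containing $\delta_{ih}$ vanish, here and below, and again $V_{ih}^t\ge0$.

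The optimality condition of the projection~\eqref{eq:alg}, tested at $x_i^*$ and combined with~\eqref{eq:tele}, gives
\begin{equation}\label{eq:proj}
\langle F_i(x^t),y_i^t\rangle+\sum_hI_{ih}\le0,\qquad
I_{ih}=\big\langle a_{ih}(x_i^t-x_i^{t-h})+q^h\delta_{ih}^{t-h}-\delta_{ih}^t,\ y_i^t\big\rangle .
\end{equation}
Fix $i$ and $h$, drop these subscripts, and put $\Delta=x_i^t-x_i^{t-h}$. Expanding a square and using Young's inequality, we get
\begin{align*}
a\langle\Delta,y^t\rangle&=\frac a2\big(\|y^t\|^2-\|y^{t-h}\|^2+\|\Delta\|^2\big),\\
q^h\langle\delta^{t-h},y^t\rangle&\ge q^h\langle\delta^{t-h},y^{t-h}\rangle-\frac{q^{2h}}{2b}\|\delta^{t-h}\|^2-\frac b2\|\Delta\|^2 .
\end{align*}
Since $a-b\ge c$, it follows that
\begin{align*}
I&\ge-V^{t-h}+\frac c2\|\Delta\|^2+\frac a2\|y^t\|^2-\langle\delta^t,y^t\rangle\\
&=q^{-h}V^t-V^{t-h}-\frac a2(q^{-h}-1)\|y^t\|^2+\frac12\Big(c\|\Delta\|^2-\frac{q^h}b\|\delta^t\|^2\Big).
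\end{align*}
Insert this in~\eqref{eq:proj} and sum over $i$. For each $h$, the last brackets have a nonnegative sum by~\eqref{eq:lip}. Finally, $\langle F(x^t),y^t\rangle\ge\mu\|y^t\|^2$ by~\eqref{eq:rsm}.
\end{proof}

We can now state the convergence result. It also covers the running average
\[
\bar x^t=\sum_{s=1}^tq^{-s}x^s\Big/\sum_{s=1}^tq^{-s},
\]
whose $i$th block is maintained by player $i$.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:convex}--\ref{as:graph} hold. Run Algorithm~1 with any schedule, $q=e^{-2\theta}$ and $a_{ih}\ge b_{ih}+c_{ih}$. If $m=\max_im_i<\mu$, then for all $t\ge1$,
\[
\|x^t-x^*\|^2\le\frac m{\mu-m}\,\frac{e^{-2\theta t}}{1-e^{-2\theta}}\,\|x^0-x^*\|^2,
\qquad
\|\bar x^t-x^*\|^2\le\frac m{\mu-m}\,\frac{\|x^0-x^*\|^2}{e^{2\theta t}-1}.
\]
For the choice $a_{ih}=b_{ih}+c_{ih}$, the loads are
\begin{equation}\label{eq:load}
m_j=\sum_{S\in\cS_j}\beta_{jS}L_{jS}\sinh(\theta\tau_{jS})+\sum_{(i,S):\ j\in S\in\cS_i}\frac{L_{iS}}{\beta_{iS}}\sinh(\theta\tau_{iS}).
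\end{equation}
\end{theorem}
\begin{proof}
We have $V_{ih}^s\ge0$ for all $s$, and $V_{ih}^s=\frac12a_{ih}\|y_i^0\|^2$ for $s\le0$. Therefore
\[
\sum_{s=1}^tq^{-s}\big(q^{-h}V_{ih}^s-V_{ih}^{s-h}\big)\ge-\sum_{s=1-h}^0q^{-s-h}V_{ih}^s=-\frac{a_{ih}}2\,\frac{q^{-h}-1}{1-q}\,\|y_i^0\|^2 .
\]
Multiplying~\eqref{eq:step} at step $s$ by $q^{-s}$ and summing, we obtain
\[
(\mu-m)\sum_{s=1}^tq^{-s}\|y^s\|^2\le\frac m{1-q}\|y^0\|^2 .
\]
Keeping only the term $s=t$ gives the first bound. Convexity of the squared norm and the identity $\sum_{s=1}^tq^{-s}=(q^{-t}-1)/(1-q)$ give the second. Formula~\eqref{eq:load} follows from $\frac12e^{-\theta h}(q^{-h}-1)=\sinh(\theta h)$.
\end{proof}

\begin{remark}
Assumption~\ref{as:lip} enters only through Lemma~\ref{lem:lip}. If all lags equal $D$, the conclusion of that lemma also holds with $b_{iD}=c_{iD}=e^{-\theta D}L_F$. The loads are then $2L_F\sinh(\theta D)$, so the rate of the waiting scheme is a special case.
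\end{remark}

In the next two corollaries, $a_{ih}=b_{ih}+c_{ih}$. The first uses only the data available in~\cite{TN}. Define
\begin{equation}\label{eq:R}
R=\min_{o\in[n]}\Big(\sum_{i=1}^n\max\{1,\,d_{io}+d_{oi}\}^2\Big)^{1/2}.
\end{equation}
Clearly $\sqrt n\le R\le2D\sqrt n$. On undirected graphs, $R/\sqrt n$ is of the order of the root mean square distance (see Appendix).

\begin{corollary}\label{cor:TN}
Let Assumptions~\ref{as:convex}, \ref{as:mon} and~\ref{as:graph} hold, and let each $F_i$ be $L$-Lipschitz on $\Om$, with $\gamma=L/\mu\ge1$. Then the explicit Algorithm~1 can be run with $k_0\le2D$ and with one gradient evaluation and one projection per player and round, so that
\[
\|\bar x^t-x^*\|^2\le\frac{\|x^0-x^*\|^2}{\exp\{2t/(5R\gamma)\}-1}.
\]
The iterates $x^t$ converge with the same time constant $\frac52R\gamma$.
\end{corollary}
\begin{proof}
Let $o$ attain the minimum in~\eqref{eq:R}. Give player $i$ the single group $[n]$, the lag $\tau_i=\max\{1,d_{io}+d_{oi}\}$ and, before the shift, the offset $\phi_i=-d_{oi}$. Condition~\eqref{eq:sched} holds because $d_{ij}\le d_{io}+d_{oj}$. Take $\beta_i=R/\tau_i$ and $\theta=1/(5R\gamma)$. Then $\theta\tau_i\le1$, and~\eqref{eq:load} gives
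\[
m_j\le1.2\,\theta L\Big(R+\sum_i\frac{\tau_i^2}R\Big)=2.4\,\theta LR<\frac\mu2 .
\]
So Theorem~\ref{th:main} applies with $m/(\mu-m)\le1$. The gradient terms in~\eqref{eq:alg} reduce to
\[
F_i(x^{t-\tau_i})+q^{\tau_i}\big[F_i(x^{t-\tau_i})-F_i(x^{t-2\tau_i})\big],
\]
which requires one new evaluation.
\end{proof}

The time constant guaranteed by Theorem~1 of~\cite{TN} is at least $16n^2\gamma^2/(1-\sigma^2)$, where $\sigma$ is the second largest singular value of the mixing matrix (see Appendix). Ours is at most $5D\sqrt n\gamma$, which is smaller for every graph and every $\gamma$. The gain is larger when the individual couplings are known.

\begin{corollary}\label{cor:local}
Let Assumptions~\ref{as:convex}--\ref{as:graph} hold with singleton groups and $L_{ii}>0$. Put $\tau_{ij}=\max\{1,d_{ij}\}$ and, for $\xi>0$,
\[
\Lambda(\xi)=\xi\max_j\sum_i\big[L_{ij}\sinh(\tau_{ij}/\xi)+L_{ji}\sinh(\tau_{ji}/\xi)\big].
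\]
Then the explicit Algorithm~1 attains the time constant $\max\{\xi/2,\Lambda(\xi)/\mu\}$ with $k_0=D$. In particular, it attains
\[
O\Big(D+\frac1\mu\max_j\sum_i(L_{ij}\tau_{ij}+L_{ji}\tau_{ji})\Big).
\]
\end{corollary}
\begin{proof}
Take zero offsets, $\beta_{ij}=1$ and $\theta=\min\{1/\xi,\mu/(2\Lambda(\xi))\}$. By convexity, $\sinh(\theta\tau)\le\theta\xi\sinh(\tau/\xi)$. Hence $m\le\theta\Lambda(\xi)\le\mu/2$. The last claim is the case $\xi=D$.
\end{proof}

Rounding the lags up to powers of two and halving $\theta$ does not increase~\eqref{eq:load}. So, at the price of a factor of two in the time constant, $2+\lceil\log_2D\rceil$ gradient evaluations per round suffice in Corollary~\ref{cor:local}.

\subsection{Choice of the Schedule}

We now optimize the schedule. In this subsection, $\{i\}\in\cS_i$ for every $i$, which can always be arranged by splitting. We call $L_{iS}$, $S\ne\{i\}$, the \emph{coupling constants}. For $\theta>0$ and $\psi\in\R^n$, let
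\[
g_{ij}=\big(e^{\theta(d_{ij}+\psi_j-\psi_i)}-1\big)_+,\qquad
\Psi(\theta,\psi)=\max_{v\ge0,\ \|v\|=1}\ \sum_i\sum_{S\in\cS_i}L_{iS}\,v_i\Big(\sum_{j\in S}g_{ij}^2v_j^2\Big)^{1/2},
\]
and define
\[
\theta^*=\sup\{\theta>0:\ \Psi(\theta,\psi)<\mu\text{ for some }\psi\in\R^n\}\in(0,\infty].
\]
Since $g_{ii}=0$, the number $\theta^*$ depends only on $\mu$, the graph and the coupling constants. For singleton groups, $\Psi$ is the largest eigenvalue of the symmetric part of $[L_{ij}g_{ij}]$, as in Section~\ref{sec:intro}. The function $u\mapsto(e^u-1)_+$ is convex and vanishes at zero, so
\begin{equation}\label{eq:scale}
\Psi(\lambda\theta,\psi)\ge\lambda\Psi(\theta,\psi)\qquad\text{for }\lambda\ge1.
\end{equation}

\begin{theorem}\label{th:opt}
Let Assumptions~\ref{as:convex}--\ref{as:graph} hold. Put $\chi=4$ if all groups are singletons, and $\chi=8(1+\lceil\log_2(nD)\rceil)^{1/2}$ otherwise. For every $\theta\in(0,\theta^*/\chi)$, the proximal Algorithm~1 can be run so that $k_0\le nD$ and the bounds of Theorem~\ref{th:main} hold with the exponent $\theta$. Its parameters depend only on $\theta$, $\mu$, the graph and the coupling constants.
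\end{theorem}
\begin{proof}
By~\eqref{eq:scale}, there is $\psi$ with $\Psi(\chi\theta,\psi)<\mu$. Let $\hat\tau_{ij}=(d_{ij}+\psi_j-\psi_i)_+$, and let $g_{ij}=e^{\chi\theta\hat\tau_{ij}}-1$ be the corresponding coefficients.

\emph{Offsets.} Put $\phi_i=\lfloor2\psi_i\rfloor$ and $\ell_{ij}=(d_{ij}+\phi_j-\phi_i)_+$. For $i\ne j$ we have $d_{ij}\ge1$, so
\[
d_{ij}+\phi_j-\phi_i\le d_{ij}+1+2\psi_j-2\psi_i\le2\hat\tau_{ij}.
\]
Thus $\ell_{ij}\le2\hat\tau_{ij}$, and $\ell_{ii}=0$. Suppose that two consecutive values in the sorted list of offsets differ by more than $D$. We lower all offsets above this gap by the same amount, so that the gap becomes $D$. If $i$ is above the gap and $j$ is below it, then $\ell_{ij}$ stays zero. In all other cases $\ell_{ij}$ does not increase. After treating every gap, the offsets have range at most $(n-1)D$. Hence $k_0\le nD$ and $\ell_{ij}\le nD$.

\emph{Lags.} For singleton groups, let $\tau_{ij}=\ell_{ij}$ and $H=1$. Otherwise, obtain $\tau_{ij}$ from $\ell_{ij}$ by rounding positive values up to a power of two, split each group according to these lags, and let $H=1+\lceil\log_2(nD)\rceil$. In both cases, each original group has at most $H$ pieces with a positive lag, and $\tau_{ij}\le\chi\hat\tau_{ij}/(2\sqrt H)$. By convexity,
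\begin{equation}\label{eq:sinh}
\sinh(\theta\tau_{ij})\le e^{\theta\tau_{ij}}-1\le\frac{g_{ij}}{2\sqrt H}.
\end{equation}

\emph{Weights.} Let $p$ range over the probability simplex, and write $v_j=\sqrt{p_j}$. With $S'$ ranging over the pieces, \eqref{eq:load} gives
\[
\sum_jp_jm_j=\sum_{i,S'}L_{iS'}\sinh(\theta\tau_{iS'})\Big(\beta_{iS'}v_i^2+\frac{\|v_{S'}\|^2}{\beta_{iS'}}\Big).
\]
This expression is linear in $p$ and convex in $\beta$. By the minimax theorem,
\[
\inf_\beta\max_jm_j=\max_v\ 2\sum_{i,S'}L_{iS'}\sinh(\theta\tau_{iS'})\,v_i\|v_{S'}\|\le\Psi(\chi\theta,\psi)<\mu .
\]
The first inequality uses~\eqref{eq:sinh} and then the Cauchy--Schwarz inequality over the at most $H$ contributing pieces of each group. Choose $\beta$ with $\max_jm_j<\mu$ and set $a_{ih}=b_{ih}+c_{ih}$. Finally, increase each $a_{i1}$ slightly, so that $a_i>0$ while the loads stay below $\mu$.
\end{proof}

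\begin{remark}\label{rem:explicit}
The proximal step can be avoided. Let $L_0=\max\{\mu,\max_iL_{ii}\}$. Setting $\tau_{ii}=\beta_{ii}=1$ adds at most $2L_0\sinh\theta$ to~\eqref{eq:load}. If we also replace $\theta$ by $\min\{\theta/2,\mu/(5L_0)\}$, the loads are below $\mu/2+0.48\mu$. Hence the explicit method attains the time constant $O(\chi/\theta^*+L_0/\mu)$, in which $L_0$ is not multiplied by any graph parameter.
\end{remark}

\section{Lower Bounds}

In this section $\Om_i=\R^N$ and $x^0=0$. The following model adapts that of~\cite{Scaman} to games.

\begin{definition}\label{def:span}
In a \emph{span method}, player $i$ holds subspaces $U_{ij}\subseteq\R^N$, $j\in[n]$, all initially $\{0\}$. In a round, it adds to each $U_{ij}$ the subspaces $U_{i'j}$ of its in-neighbors $i'$. Between rounds, it may repeat the following any finite number of times: choose $x\in\prod_jU_{ij}$, and enlarge $U_{ii}$ by $F_i(x)$ or by the minimizer of $J_i(\cdot,x_{-i})+\eta\|\cdot-x_i\|^2$ for some $\eta>0$. Its output is an element of $U_{ii}$.
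\end{definition}

The model places no limit on message size or local work, and the choices may be adaptive or random. It contains the method of~\cite{TN}, the waiting scheme and both versions of Algorithm~1.

Let $Z$ be the shift on $\R^N$, given by $(Zw)_0=0$ and $(Zw)_s=w_{s-1}$ for $1\le s\le N-1$. Our hard games have
\begin{equation}\label{eq:hard}
F_i(x)=\alpha_ix_i-\sum_{j\ne i}\big(P_{ij}Z^{d_{ij}}+Q_{ij}(Z^\T)^{d_{ij}}\big)x_j-z_i,
\end{equation}
with scalars $\alpha_i>0$, $P_{ij}$, $Q_{ij}$ and vectors $z_i$. Each $F_i$ is the gradient in $x_i$ of a quadratic cost that is convex in $x_i$.

\begin{lemma}\label{lem:chain}
Suppose that $\theta>0$ and $u\in\R^n\setminus\{0\}$ satisfy
\begin{equation}\label{eq:eig}
\alpha_iu_i=\sum_{j\ne i}\big(P_{ij}e^{\theta d_{ij}}+Q_{ij}e^{-\theta d_{ij}}\big)u_j\qquad\text{for all }i.
\end{equation}
Then for each $k\ge0$ there are $N$ and $z_1,\dots,z_n$ such that $F$ has a zero $x^*\ne0$, and the output $x$ of every span method after $k$ rounds satisfies
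\begin{equation}\label{eq:lower}
\|x-x^*\|^2\ge\tfrac12e^{-2\theta(k+D)}\|x^0-x^*\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
Put $(x_i^*)_s=u_ie^{-\theta s}$ and define $z_i$ by $F_i(x^*)=0$. For $r\ge0$, let $E_r$ be the space of vectors whose coordinates $s$ with $r\le s\le N-1-r$ vanish. By~\eqref{eq:eig}, $z_i\in E_D$. Both $Z^d$ and $(Z^\T)^d$ map $E_r$ into $E_{r+d}$.

We claim that $U_{ij}\subseteq E_{D+l-d_{ij}}$ as long as at most $l$ rounds have been made. This holds initially. A round preserves it with $l+1$ in place of $l$, because $d_{ij}\le d_{i'j}+1$ for each in-neighbor $i'$ of $i$. A local operation produces a linear combination of $x_i$, $z_i$, $Z^{d_{ij}}x_j$ and $(Z^\T)^{d_{ij}}x_j$, all of which lie in $E_{D+l}$. This proves the claim.

So every output block lies in $E_r$ with $r=D+k$. For $N>2r$,
\[
\|x-x^*\|^2\ge\|u\|^2\sum_{s=r}^{N-1-r}e^{-2\theta s}\ge e^{-2\theta r}\big(1-e^{-2\theta(N-2r)}\big)\|x^*\|^2 .
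\]
Taking $N$ large gives~\eqref{eq:lower}.
\end{proof}

\begin{theorem}\label{th:lower}
Fix a strongly connected graph, $\mu>0$, partitions with $\{i\}\in\cS_i$, and coupling constants.
\begin{itemize}
\item[(a)] For every $\theta>\theta^*$ and $k\ge0$, there is a $\mu$-strongly monotone quadratic game with these coupling constants on which every span method satisfies~\eqref{eq:lower}. Its constants $L_{ii}$ are not prescribed, but they do not depend on $k$.
\item[(b)] Let the graph be undirected and the groups be singletons, with coupling constants $L_{ij}=L_{ji}$ that are not all zero. Define $\ts>0$ by
\[
\rho\big([L_{ij}\sinh(\ts d_{ij})]\big)=\mu .
\]
Then the conclusion of (a) holds with $\theta=\ts$ and $L_{ii}=\mu$. Conversely, the proximal Algorithm~1 attains every exponent below $\ts/2$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) Take $\theta_1\in(\theta^*,\theta)$. Then $\Psi(\theta_1,\psi)\ge\mu$ for all $\psi$, so~\eqref{eq:scale} gives $\inf_\psi\Psi(\theta,\psi)>\mu$.

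Let $\mathcal K$ be the set of nonnegative matrices $K$ with zero diagonal and $\sum_{j\in S}K_{ij}^2\le L_{iS}^2$ for all $i$ and all $S\in\cS_i\setminus\{\{i\}\}$. Let $\mathcal C$ consist of the pairs $(p,f)$, where $p$ is in the probability simplex and $f_{ij}=K_{ij}\sqrt{p_ip_j}$ for some $K\in\mathcal K$. This set is compact. It is also convex, because it is described by
\[
f\ge0,\qquad f_{ii}=0,\qquad\sum_{j\in S}\frac{f_{ij}^2}{p_j}\le L_{iS}^2\,p_i ,
\]
where $f_{ij}^2/0=\infty$ for $f_{ij}>0$. Maximizing over $K$ by the Cauchy--Schwarz inequality shows that
\[
\Psi(\theta,\psi)=\max_{(p,f)\in\mathcal C}\ \sum_{i,j}f_{ij}\big(e^{\theta(d_{ij}+\psi_j-\psi_i)}-1\big).
\]
The sum is linear in $(p,f)$ and convex in $\psi$. By the minimax theorem, there is a single pair $(p,f)\in\mathcal C$ with
\begin{equation}\label{eq:dual}
\inf_\psi\ \sum_{i,j}f_{ij}\big(e^{\theta(d_{ij}+\psi_j-\psi_i)}-1\big)>\mu .
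\end{equation}
Moving this pair slightly towards $(\one/n,0)\in\mathcal C$, we may assume that all $p_i>0$. Define
\[
v_i=\sqrt{p_i},\qquad K_{ij}=\frac{f_{ij}}{v_iv_j},\qquad
\alpha_i=\mu+\frac1{2p_i}\sum_j(f_{ij}+f_{ji}),\qquad
B_{ij}=\frac{K_{ij}e^{\theta d_{ij}}}{\alpha_i}.
\]

We show that $\rho(B)\ge1$. Otherwise $w=\sum_{l\ge0}B^l\one$ is positive and satisfies $(Bw)_i<w_i$ for all $i$. Multiplying by $p_i\alpha_i/w_i$ and summing gives
\[
\sum_{i,j}f_{ij}e^{\theta d_{ij}}\frac{w_j/v_j}{w_i/v_i}<\sum_ip_i\alpha_i=\mu+\sum_{i,j}f_{ij}.
\]
This contradicts~\eqref{eq:dual} for $\psi_i=\theta^{-1}\ln(w_i/v_i)$.

Now take $P=K/\rho(B)$ and $Q=0$ in~\eqref{eq:hard}. An eigenvector $u\ge0$ of $B$ for $\rho(B)$ satisfies~\eqref{eq:eig}. Since $0\le P\le K$, $K\in\mathcal K$ and $\|Zw\|\le\|w\|$, the game has the prescribed coupling constants. For any $x,x'$, put $r_i=\|x_i-x_i'\|$. Then $K_{ij}r_ir_j\le\frac12f_{ij}(r_i^2/p_i+r_j^2/p_j)$, and therefore
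\[
\langle F(x)-F(x'),x-x'\rangle\ge\sum_i\alpha_ir_i^2-\sum_{i,j}K_{ij}r_ir_j\ge\mu\|x-x'\|^2 .
\]
Lemma~\ref{lem:chain} completes the proof of (a).

(b) The spectral radius in the statement increases continuously from $0$ to $\infty$ with the exponent, so $\ts$ is well defined. Take $\alpha_i=\mu$ and $P_{ij}=-Q_{ij}=L_{ij}/2$ in~\eqref{eq:hard}. The off-diagonal blocks have norms at most $L_{ij}$ and form a skew-symmetric matrix. Hence the game is $\mu$-strongly monotone. A nonnegative eigenvector of $[L_{ij}\sinh(\ts d_{ij})]$ for the eigenvalue $\mu$ satisfies~\eqref{eq:eig}, and Lemma~\ref{lem:chain} applies.

For the converse, let $\theta<\ts/2$ and $A=[L_{ij}\sinh(\theta d_{ij})]$. By convexity, $\rho(2A)<\mu$, so $v=(\mu I-2A)^{-1}\one$ is positive. Take zero offsets, $\tau_{ij}=d_{ij}$ and $\beta_{ij}=v_j/v_i$. Then~\eqref{eq:load} gives $m_j=2(Av)_j/v_j=\mu-1/v_j<\mu$. We increase each $a_{i1}$ slightly, as before, and apply Theorem~\ref{th:main}.
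\end{proof}

Consider the supremum of the exponents that span methods can guarantee for all games with given pairwise coupling constants, with a prefactor independent of the game and of $N$. By Theorems~\ref{th:opt} and~\ref{th:lower}, it lies in $[\theta^*/4,\theta^*]$. In the symmetric case it lies in $[\ts/2,\ts]$. Part (b) also shows that Corollary~\ref{cor:TN} has the right order.

\begin{corollary}\label{cor:lower}
Fix a connected undirected graph, constants with $\gamma=L/\mu\ge2$, and $k\ge0$. There is a $\mu$-strongly monotone quadratic game with $L_i^2+L_{-i}^2\le L^2$ for all $i$ on which every span method satisfies~\eqref{eq:lower} with $\theta=5/(R\gamma)$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:lower}(b) with $L_{ij}=\sqrt{(L^2-\mu^2)/n}$ for $i\ne j$. The resulting game has $L_i=\mu$ and $L_{-i}^2\le L^2-\mu^2$. Let $\bar d_i=\frac1n\sum_jd_{ij}\ge\frac12$. The distance matrix is symmetric, so $\rho([d_{ij}])\ge\|[d_{ij}]\one\|/\sqrt n=\sqrt n\|\bar d\|$. Since $\sinh u\ge u$, we get
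\[
\mu\ge\ts\sqrt{L^2-\mu^2}\,\|\bar d\| .
\]
Let $o$ minimize $\bar d_o$. Averaging the triangle inequality gives $d_{io}\le\bar d_i+\bar d_o\le2\bar d_i$. Hence $\max\{1,2d_{io}\}\le4\bar d_i$ and $R\le4\|\bar d\|$. It follows that $\ts\le4/(R\sqrt{\gamma^2-1})\le5/(R\gamma)$.
\end{proof}

\section{Examples}\label{sec:ex}

We compare the guaranteed time constants in three settings. The comparison is analytical, and we report no numerical experiments.

\emph{A ring with decaying interactions.} Let $\Gra$ be an undirected cycle, let $\ell\ge\mu$, and put $\kappa=\ell/\mu$. For each coupling in the table, every player may affect every other one, and $L_F=O(\ell)$. Thus the full-information time constant is $O(\kappa)$. The implied constants may depend on $s$.

\begin{center}
\begin{tabular}{llll}
\hline
$L_{ij}$ & Bound of~\cite{TN} & Waiting scheme & Explicit Algorithm~1\\
\hline
$\ell(1+d_{ij})^{-s}$, $1<s<2$ & $\ge16n^2\kappa^2$ & $O(n\kappa)$ & $O(n+n^{2-s}\kappa)$\\
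$\ell(1+d_{ij})^{-2}$ & $\ge16n^2\kappa^2$ & $O(n\kappa)$ & $O(n+\kappa\log n)$\\
$\ell(1+d_{ij})^{-s}$, $s>2$ & $\ge16n^2\kappa^2$ & $O(n\kappa)$ & $O(n+\kappa)$\\
$\ell e^{-d_{ij}}$ & $\ge16n^2\kappa^2$ & $O(n\kappa)$ & $O(\kappa)$\\
\hline
\end{tabular}
\end{center}

The last column follows from Corollary~\ref{cor:local}, with $\xi=D$ in the first three rows and $\xi=2$ in the fourth. Its terms containing $\kappa$ cannot be improved. Indeed, $\ts\le\mu/\rho([L_{ij}d_{ij}])$ in Theorem~\ref{th:lower}(b), and this spectral radius equals the common row sum $\sum_jL_{ij}d_{ij}$.

\emph{A dense core with remote players.} Attach a path of $\lfloor n^{1/3}\rfloor$ players to a clique formed by the others, and assume only what is assumed in~\cite{TN}. Then $D=\Theta(n^{1/3})$ and $R=O(\sqrt n)$. The waiting scheme guarantees $O(n^{5/6}\gamma)$. Corollary~\ref{cor:TN} gives $O(\sqrt n\gamma)$, which is the optimal order even on the complete graph.

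\emph{One-sided influence.} Let players $1$ and $2$ be at distance $D$ in an undirected graph, and let $L_{12}$ and $L_{21}$ be the only nonzero coupling constants. The offsets $\phi_1=0$ and $\phi_2=D$ allow $\tau_{21}=0$ and $\tau_{12}=2D$. By~\eqref{eq:load}, the proximal method attains every $\theta$ with $L_{12}\sinh(2\theta D)<\mu$, however large $L_{21}$ is.

\section{Conclusion}

Operator extrapolation with several lags and shifted clocks reaches the Nash equilibrium of a restricted strongly monotone game at a rate governed by the strength of each interaction and the distance it spans. Under the assumptions of~\cite{TN}, it lowers the time constant from order $n^2\gamma^2$ to the optimal order $R\gamma$. For pairwise coupling constants, the exponent of its proximal version is within a factor of four of the best one for span methods, on every strongly connected graph. Three questions remain open: the exact constant, the factor of order $\sqrt{\log n}$ left for general partitions, and whether the same rates are possible without storing a history of past actions.

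\section*{Appendix}

\emph{1. The time constant in Theorem~1 of~\cite{TN}.}
That theorem gives the contraction factor $1/(1+\epsilon(\alpha))$ for the squared distance, where $\alpha$ is the step size. Its formula for $\epsilon(\alpha)$ implies $\epsilon(\alpha)\le\mu\alpha/n$. Its first step size condition implies
\[
\alpha\le\frac{n\mu(1-\sigma^2)}{4(\mu+2nL)^2}.
\]
Hence $\epsilon(\alpha)\le(1-\sigma^2)/(16n^2\gamma^2)$, and the time constant $1/\ln(1+\epsilon(\alpha))$ is at least $16n^2\gamma^2/(1-\sigma^2)$.

\medskip
\emph{2. The parameter $R$ on undirected graphs.}
Let $d_{\mathrm{rms}}^2=n^{-2}\sum_{i,j}d_{ij}^2$. By~\eqref{eq:R}, $R^2=1+4\min_o\sum_id_{io}^2$. Bounding the minimum by the average over $o$ gives $R^2\le1+4nd_{\mathrm{rms}}^2$. For the minimizing $o$, summing $d_{ij}^2\le2d_{io}^2+2d_{jo}^2$ over $i$ and $j$ gives $nd_{\mathrm{rms}}^2\le R^2$. Thus
\[
\sqrt n\,d_{\mathrm{rms}}\le R\le1+2\sqrt n\,d_{\mathrm{rms}} .
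\]

\end{document}
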